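# Shifting the Parabola: A One-Inequality Proof of Coverage for Relaxed Quantile Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

Relaxed Quantile Regression (RQR) learns a prediction interval without assigning quantile levels to its bounds. Its main theorem says that an interval minimizing the expected loss has the prescribed coverage. Existing arguments differentiate the expected loss or pass through the optimality theorem for quantiles. We give a proof of a few lines that does neither. The interval is the set where a parabola is negative, and one inequality shows that if its coverage is wrong, shifting the parabola vertically lowers the expected loss. The proof treats all coverage levels, coincident bounds and distributions with atoms together. It gives exact coverage when the bounds carry no mass. Otherwise exact coverage can fail, and the target level lies between the coverages of the open and closed intervals.

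## 1. Introduction

A prediction interval should contain its target with a stated probability $\alpha$. Quantile regression (Koenker & Bassett, 1978) achieves this by fitting two quantiles whose levels differ by $\alpha$. Those levels must be fixed before training, which can place the interval poorly when the noise is skewed.

Pouplin et al. (2024) introduced RQR to avoid this choice. Their main result (Theorem 3.1, "RQR In-sample Coverage") asserts that for any random variable $Y$ and any $\alpha\in[0,1]$, bounds $a,b$ minimizing the expected RQR loss satisfy
$$\mathbb P(a<Y<b)=\alpha. \tag{1}$$
Some condition on atoms is implicit here, as De Leon et al. (2026a) observed: (1) is false for a fair coin (Section 4). We prove a form of the theorem that needs no such condition and reduces to (1) whenever $Y$ has no atom at $a$ or $b$.

This note makes three **contributions**: **(1)** In Section 3.1 we identify what the derivative argument needs in order to be complete. **(2)** In Section 3.2 we replace that argument with a single comparison of two intervals, which uses only continuity of measure and the linearity and monotonicity of expectation. **(3)** In the same section we use the comparison to treat finite samples, the width penalty, and the existence and uniqueness of the minimizer.

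## 2. Background

This section fixes notation and describes the known routes to (1). Appendix A credits the older ideas that we use.

**The RQR objective.** Fix an input $x$ and let $Y$ be the associated target. The loss is symmetric in its two bounds, so we order them as $a\le b$. We write $I=(a,b)$ both for the pair and for the open interval, which is empty if $a=b$. The parabola
$$\kappa_I(y)=(y-a)(y-b)$$
is negative exactly on $I$. The RQR loss is $\alpha\kappa_I$ where $\kappa_I\ge0$ and $(\alpha-1)\kappa_I$ elsewhere. The loss and its risk are therefore
$$\mathcal L_\alpha(I,y)=\big(\alpha-\mathbb I_{y\in I}\big)\,\kappa_I(y)\ \ge 0,\qquad R(I)=\mathbb E\,\mathcal L_\alpha(I,Y). \tag{2}$$
A minimizer is always understood to have finite risk. Remark B.1 covers targets whose risk is infinite.

**Gradients.** Pouplin et al. (2024) compute both partial derivatives of $R$, set them to zero, subtract, and divide by $b-a$. De Leon et al. (2026a, Proposition 1) make the hypotheses explicit: a finite second moment, $a<b$, no mass at the bounds, and interchange of derivative and expectation. They also find that the interval preserves the mean of $Y$.

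**Directional derivatives.** For $a<b$ with atoms at the bounds, De Leon et al. (2026a) record that the directional optimality conditions give the two inequalities (3) below. The corrected statement is therefore not new here.

**Reduction to quantiles.** With midpoint $m$ and half-width $h$, we have $\kappa_I(y)=(y-m)^2-h^2$. Hence (2) is the pinball loss for predicting $(y-m)^2$ by $h^2$. De Leon et al. (2026a,b) use this form, and their first paper identifies the global minimizer, under a positive continuous density, by first optimizing over $h$. Coverage follows from this form if one quotes that the minimizers of the pinball risk are exactly the quantiles, and checks that the constraint $h^2\ge0$ does not raise the minimum. The quoted theorem then does the work.

**Table 1. Routes to coverage.**

| Property | Gradients | Directional | Reduction | This note |
|---|:-:|:-:|:-:|:-:|
| Allows atoms at the bounds | ✗ | ✓ | ✓ | ✓ |
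| Does not assume $a<b$ | ✗ | ✗ | ✓ | ✓ |
| Does not differentiate an expectation | ✗ | ✗ | depends on the quoted proof | ✓ |
| Needs no theorem about quantiles | ✓ | ✓ | ✗ | ✓ |

## 3. Coverage from One Inequality

### 3.1. Locating the Limitations of the Gradient Argument

The gradient calculation needs three additions to become a full proof.

First, differentiation under the expectation must be justified for a loss with kinks. Second, the derivative need not exist. When $a<b$, the two one-sided derivatives of $R$ in $a$ differ by $(b-a)\mathbb P(Y=a)$, so atoms require their own analysis.

Third, a vanishing gradient does not imply coverage, even for Gaussian $Y$. The pair $a=b=\mathbb EY$ is stationary and covers nothing. Dividing by $b-a$ discards this point, and a further argument must show that it is not a minimizer.

A direct comparison with a second interval needs none of these additions.

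### 3.2. Proposed Resolution: Shifting the Parabola

**The comparison.** Subtract a constant $t$ from $\kappa_I$. If the result is negative somewhere, it is the parabola $\kappa_J$ of another interval $J$ with the same midpoint. Since $I$ is exactly the set where $\kappa_I<0$, replacing $\mathbb I_{y\in I}$ by $\mathbb I_{y\in J}$ in (2) cannot increase the loss. This gives
$$R(I)\ \ge\ R(J)+t\,\big(\alpha-\mathbb P(Y\in J)\big).$$
If $I$ covers too much, a small negative $t$ makes the last term positive. If its closure covers too little, a small positive $t$ does. Appendix B gives the complete proof, followed by the proofs of the remaining statements.

**Theorem 3.1 (RQR Coverage).** *Let $Y$ be any real random variable and let $\alpha\in[0,1]$. If $I=(a,b)$ minimizes $R$, then*
$$\mathbb P(a<Y<b)\ \le\ \alpha\ \le\ \mathbb P(a\le Y\le b). \tag{3}$$
*In particular, $\mathbb P(a<Y<b)=\alpha$ if $Y$ has no atom at $a$ or $b$.*

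**Finite samples.** Because atoms are allowed, the theorem applies directly to an empirical distribution.

**Corollary 3.2 (In-sample Coverage).** *If $I=(a,b)$ minimizes $\sum_{i=1}^N\mathcal L_\alpha(I,y_i)$, then*
$$\#\{i:a<y_i<b\}\ \le\ \alpha N\ \le\ \#\{i:a\le y_i\le b\}.$$

As in De Leon et al. (2026a), the Dvoretzky–Kiefer–Wolfowitz inequality transfers this to the population.

**Corollary 3.3 (Consistency).** *Let $Y$ have no atoms, and let $I_N$ be a measurably chosen minimizer of the empirical loss on $N$ independent copies of $Y$. Put $Q_N=|\mathbb P_Y(I_N)-\alpha|$. Then $\mathbb P(Q_N>\varepsilon)\le2e^{-N\varepsilon^2/2}$ for all $\varepsilon>0$, and $\mathbb E Q_N^2\le 4/N$.*

**Penalizing width.** For $\lambda\ge0$, the bias-corrected RQR-W loss of Pouplin et al. is
$$\mathcal L^{\rm W}(I,y)=\big(\alpha+2\lambda-\mathbb I_{y\in I}\big)\kappa_I(y)+\tfrac\lambda2(b-a)^2 .$$
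With $m=(a+b)/2$, we have $\kappa_I(y)+(b-a)^2/4=(y-m)^2$, and so
$$\mathcal L^{\rm W}(I,y)=\mathcal L_\alpha(I,y)+2\lambda(y-m)^2. \tag{4}$$
The extra term depends on $I$ only through its midpoint, which a vertical shift preserves. Their Theorem 3.4 therefore needs no separate calculation.

**Corollary 3.4 (RQR-W Coverage).** *Theorem 3.1 and Corollaries 3.2 and 3.3 hold with $\mathcal L^{\rm W}$ in place of $\mathcal L_\alpha$.*

**Identifying the minimizer.** Any two monic parabolas differ by an affine function. Using this in place of a constant shift identifies all minimizers of $R$. The next result is the zero-tilt case of De Leon et al. (2026a, Theorem 2), without their assumptions of a density and a connected support.

**Proposition 3.5 (Existence and Uniqueness).** *Let $0<\alpha<1$, and let $Y$ have finite variance and no atoms. There is a bounded interval $J$ with $\mathbb P(Y\in J)=\alpha$ and $\mathbb E(Y\mid Y\in J)=\mathbb EY$. For every $I$,*
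$$R(I)-R(J)=\mathbb E\big[\,|\kappa_I(Y)|\;\mathbb I_{Y\in I\triangle J}\big].$$
*Hence $I$ minimizes $R$ if and only if $\mathbb P(Y\in I\triangle J)=0$.*

## 4. Examples

Two examples explain where our statements differ from those printed by Pouplin et al.

**Atoms.** Let $Y$ be uniform on $\{0,1\}$ and let $0<\alpha<1$. The loss vanishes only when $y$ equals a bound, so $(0,1)$ is the unique minimizer. The open interval has coverage $0$ and the closed interval has coverage $1$. Thus neither inequality in (3) can be made an equality for all $Y$. With $N=2$ and $\alpha=1/2$, the same example contradicts the exact count in their Theorem 3.2.

**Fitted bounds.** Let $Y$ be uniform on $[0,1]$, with $N=2$ and $\alpha=1/2$. The fitted bounds are the two observations, so the true coverage is $|Y_1-Y_2|$, which has mean $1/3$. Hence $\mathbb EQ_N\ge1/6$, and the assertion $\mathbb EQ_N=0$ in their Theorem 3.3 fails. That theorem also asserts $\operatorname{Var}Q_N\le1/(4N)$. Corollary 3.3 gives the order $1/N$, but we do not claim the constant $1/4$.

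## 5. Conclusion

The coverage theorem for RQR follows from one fact: an interval with the wrong coverage is beaten by a vertical shift of its own parabola. The argument needs no smoothness, so it serves the population, empirical and width-penalized objectives alike. Like the original theorem, it concerns bounds chosen freely at a fixed input. It makes no claim about conditional coverage within a restricted model class.

## A. Extended Related Work

**Classical comparisons.** Comparing the set where a function is negative with a competing set is the device of Neyman & Pearson (1933). Here it amounts to the subgradient inequality for the pinball loss, whose version with an exact remainder is associated with Knight (1998). Direct comparisons of quantile risks are also standard (see Gneiting, 2011). We claim none of these tools as new.

**Earlier work on RQR.** Varying the width about a fixed midpoint is implicit when Pouplin et al. subtract their two derivatives, and explicit in De Leon et al. The sliding quantile window in the proof of Proposition 3.5 also comes from De Leon et al. (2026a). Our account of their proofs follows the description in their main text. The simplification here is to take the subgradient inequality at the competing interval, in place of a derivative at the minimizer. It then holds exactly for a finite shift of either sign, with no remainder to estimate and no quantile to construct.

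## B. Theory and Proofs

**Theorem 3.1 (RQR Coverage).** *Let $Y$ be any real random variable and let $\alpha\in[0,1]$. If $I=(a,b)$ minimizes $R$, then $\mathbb P(a<Y<b)\le\alpha\le\mathbb P(a\le Y\le b)$. In particular, $\mathbb P(a<Y<b)=\alpha$ if $Y$ has no atom at $a$ or $b$.*

*Proof.* Write $\kappa=(Y-a)(Y-b)$. The claim is that $\mathbb P(\kappa<0)\le\alpha\le\mathbb P(\kappa\le0)$. If it fails, continuity of measure gives a number $t$ such that, with $p=\mathbb P(\kappa<t)$,
$$t<0\ \text{ and }\ p>\alpha,\qquad\text{or}\qquad t>0\ \text{ and }\ p<\alpha .$$
The monic quadratic $\kappa_I-t$ takes a negative value: in the first case because $p>0$, and in the second at $y=a$. It therefore has two real roots and equals $\kappa_J$ for an interval $J$, with $\mathbb P(Y\in J)=p$. Since $\kappa\,\mathbb I_{Y\in I}=\min(\kappa,0)\le\kappa\,\mathbb I_{Y\in J}$,
$$R(I)\ \ge\ \mathbb E\big[(\alpha-\mathbb I_{Y\in J})\,\kappa\big]\ =\ R(J)+t(\alpha-p).$$
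As $t(\alpha-p)>0$ and $R(I)<\infty$, this contradicts minimality. ∎

**Remark B.1 (Local minima and heavy tails).** The shift $t$ can be taken arbitrarily small, and the bounds $m\pm\sqrt{h^2+t}$ of $J$ then approach those of $I$. So (3) also holds at every local minimizer.

If $\alpha>0$ and $\mathbb EY^2=\infty$, every risk is infinite. However, the loss is a 1-Lipschitz function of $\kappa_I(y)$, so $\Delta=\mathcal L_\alpha(I,Y)-\mathcal L_\alpha(J,Y)$ satisfies $|\Delta|\le|t|$. The proof shows pointwise that $\Delta\ge t(\alpha-\mathbb I_{Y\in J})$. Thus (3) holds with no moment assumption, provided that $\mathbb E\Delta\le0$ for every $J$ with the same midpoint as $I$.

*Proof of Corollary 3.2.* Apply Theorem 3.1 to the distribution $N^{-1}\sum_i\delta_{y_i}$. ∎

*Proof of Corollary 3.3.* Let $F$ and $F_N$ be the true and empirical distribution functions, and put $D=\sup_y|F_N(y)-F(y)|$. Massart (1990) proves that $\mathbb P(D>s)\le2e^{-2Ns^2}$ for all $s>0$.

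The true and empirical masses of any interval, open or closed, differ by at most $2D$. As $Y$ has no atoms, adding the two bounds to $I_N$ does not change its true mass. Corollary 3.2 therefore gives
$$\mathbb P_Y(I_N)-2D\ \le\ \alpha\ \le\ \mathbb P_Y(I_N)+2D.$$
So $Q_N\le2D$, which gives the tail bound. Integrating it yields $\mathbb EQ_N^2\le\int_0^\infty2e^{-Ns/2}\,ds=4/N$. ∎

*Proof of Corollary 3.4.* Let $I$ minimize the RQR-W risk. Both terms on the right of (4) are nonnegative, so both have finite expectation. Hence $I$ minimizes $R$ among intervals with its own midpoint. The interval $J$ in the proof of Theorem 3.1 is one of these, since subtracting a constant from a quadratic preserves the sum of its roots. That proof therefore gives (3), and the two corollaries follow as before. ∎

*Proof of Proposition 3.5.* Since $Y$ has no atoms, its quantile function $F^{-1}$ is strictly increasing on $(0,1)$. We may take $Y=F^{-1}(U)$ with $U$ uniform. The window mean
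$$M(u)=\frac1\alpha\int_u^{u+\alpha}F^{-1}(v)\,dv$$
is continuous on $[0,1-\alpha]$, and $M(0)<\mathbb EY<M(1-\alpha)$. Choose $u\in(0,1-\alpha)$ with $M(u)=\mathbb EY$, and put $J=(F^{-1}(u),F^{-1}(u+\alpha))$. Then $Y\in J$ exactly when $u<U<u+\alpha$, so $J$ has the required coverage and mean.

These two properties say that $\mathbb E[(\alpha-\mathbb I_{Y\in J})\,g(Y)]=0$ for every affine $g$. Taking $g=\kappa_I-\kappa_J$ gives $R(J)=\mathbb E[(\alpha-\mathbb I_{Y\in J})\,\kappa_I(Y)]$. Since $\kappa_I$ is negative on $I$ and nonnegative elsewhere,
$$R(I)-R(J)=\mathbb E\big[(\mathbb I_{Y\in J}-\mathbb I_{Y\in I})\,\kappa_I(Y)\big]=\mathbb E\big[\,|\kappa_I(Y)|\;\mathbb I_{Y\in I\triangle J}\big].$$
Finally, $\kappa_I(Y)\ne0$ almost surely, so the right side vanishes exactly when $\mathbb P(Y\in I\triangle J)=0$. ∎
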